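# Annealing by Nucleation: Kernel Power *k*-Means Recovers Many Clusters from Any Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel power $k$-means lowers the exponent of a power mean in order to avoid poor local minima. Its existing theory concerns global minimizers and does not show that the iteration finds one. We prove a global recovery theorem for a large number $k$ of clusters. The algorithm uses exactly $k$ centroids, the usual closed-form updates and a slow geometric schedule, together with a Gaussian perturbation that may vanish as $k$ grows. If the kernel matrix is close to block form, then from every initialization the algorithm stops in polynomial time and, with high probability, returns all but $O(k^{2/3})$ clusters without error. Padding the kernel matrix and adding $\lceil k^{2/3}\rceil$ spare centroids gives exact recovery of all clusters. For the Gaussian kernel, this covers arbitrarily placed clusters of radius $R$ at mutual distance $CR\sqrt{\log k}$. Annealing is essential: on the same data, every fixed exponent fails from some initialization. The mechanism is nucleation. Cooling first collapses the centroids into a metastable state, from which they escape one at a time, each to a cluster that no other centroid holds.

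## 1 Introduction

Kernel $k$-means maps data $x_1,\dots,x_n$ to features $\phi_i=\phi(x_i)$ in a Hilbert space and minimizes
$$\frac1n\sum_{i=1}^n\min_{1\le j\le k}\|\phi_i-\theta_j\|^2 .\tag{1}$$
Once $k\ge3$, this loss has spurious local minima even for well-separated clusters. In these minima, several centroids share one cluster while another centroid covers several clusters (Qian, Zhang and Chen, 2020). For the related Gaussian likelihood, randomly initialized EM can fail with probability $1-e^{-\Omega(k)}$ (Jin et al., 2016). High dimension creates further fixed points of Lloyd's algorithm (Lederman et al., 2026).

Annealing is a long-standing response to this problem (Rose, 1998; Girolami, 2002). Xu and Lange (2019) replace the minimum in (1) by a power mean whose exponent $s$ decreases to $-\infty$. Paul, Chakraborty, Das and Xu (2020) kernelize the method, prove strong consistency of its global minimizers, and ask for a theory of the annealing schedule. In their motivating example, every restart finds all ten clusters. Similar insensitivity to initialization is reported by Felix Arredondo et al. (2026). To our knowledge, no published theorem shows that such a schedule distributes $k$ centroids correctly among many clusters.

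The global guarantees available for related iterations avoid this allocation problem in one of three ways. Some treat two components (Xu, Hsu and Maleki, 2016). Some use a separate seeding or spectral step (Arthur and Vassilvitskii, 2007; Kumar and Kannan, 2010). Others start at least order $k\log k$ centroids at random observations, so that every cluster already contains one (Dasgupta and Schulman, 2007; Zhou et al., 2025).

We show that slightly perturbed annealing solves the allocation problem itself. For kernel matrices close to block form, we prove three results.

- With exactly $k$ centroids and any initialization, slow geometric cooling from $s_0=-1$ recovers all but $O(k^{2/3})$ clusters exactly (Theorem 2).
- With $k+\lceil k^{2/3}\rceil$ centroids and a padded kernel matrix, it recovers every cluster (Theorem 3).
- No fixed exponent has this property, and neither does a schedule that starts too cold (Theorem 1). In particular, the loss still has bad traps at the exponents where recovery takes place.

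Section 2 describes the algorithm and Section 3 proves the main results. Section 4 gives consequences for the loss and for concrete data models. Section 5 discusses limitations.

**Motivating Example.** Place $k$ short intervals of equal mass far apart on the line, in any pattern, such as the hierarchical pattern of Jin et al. (2016). Choose a Gaussian kernel whose bandwidth lies between the length of an interval and the smallest gap. The intervals then map to nearly orthonormal vectors, and the pattern disappears.

The following heuristic describes what annealing does next. At $s=-1$, all centroids fall toward the mean of the data. Suppose one of them puts a small share $P$ of its weight on some cluster. After one update that share is roughly $e^{2|s|P}/k$. When $\log k\ll|s|\ll k$, small shares therefore decay, while shares above about $(\log k)/|s|$ grow explosively.

A perturbation of norm $\nu$ changes each share by about $\nu/\sqrt k$. It begins to cross the barrier when $|s|$ is near $\sqrt k/\nu$, long before the collapsed state becomes unstable. Under slow cooling, these crossings are rare. Each successful crossing sends one centroid to one cluster, which then stops attracting the other centroids. Our proof makes this picture rigorous.

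### 1.1 Background

**Power means and majorization-minimization.** Write $M_s(y)=(k^{-1}\sum_jy_j^s)^{1/s}$ for $s<0$. Kernel power $k$-means decreases $\sum_iM_s(y_{i1},\dots,y_{ik})$, where $y_{ij}=\|\phi_i-\theta_j\|^2$. After a common factor is removed from the weights, the majorization-minimization (MM) update of Paul et al. (2020) is
$$u_{ij}=\frac{y_{ij}^s}{\sum_l y_{il}^s},\qquad w_{ij}=u_{ij}^{1-1/s},\qquad v_{ij}=\frac{w_{ij}}{\sum_{i'}w_{i'j}},\qquad \theta_j=\sum_iv_{ij}\phi_i .\tag{2}$$
We call the $u_{ij}$ memberships. For fixed $s$, this is fuzzy $c$-means with fuzzifier $1-1/s$.

**Collapse.** Soft clustering has a fixed point at which all centroids equal the data mean. Its stability is governed by a leading eigenvalue (Rose, 1998; Yu, Cheng and Huang, 2004), and collapse is usually treated as a failure to be avoided (Costa and Thompson, 2026). Here it is useful, because it erases a bad initialization and holds centroids until they are needed.

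**Perturbation and nucleation.** Adding noise to centroids goes back to stochastic relaxation (Zeger, Vaisey and Gersho, 1992), and deterministic annealing also uses perturbations to separate coincident centroids (Rose, 1998). The coexistence of stable ordered and disordered states is familiar from the mean-field Potts model (Cuff et al., 2012). We borrow these ideas but use no results from those works.

## 2 Perturbed Kernel Power *k*-Means

Let $K$ be the kernel matrix, normalized so that $K_{ii}=1$. Call point $i$ *settled* if $\max_ju_{ij}>1/2$.

> **Algorithm 1.** Perturbed kernel power $k$-means
>
> **Input:** $K$, $\eta>1$, $\nu>0$, $s=-1$, and any centroids in the convex hull of $\phi_1,\dots,\phi_n$.
>
> **Repeat:**
>
> **Step 1.** Draw independent $g_{ij}\sim N(0,1)$. Put $\xi_j=\nu n^{-1/2}\sum_ig_{ij}\phi_i$ and $y_{ij}=\|\phi_i-\theta_j-\xi_j\|^2$.
>
> **Step 2.** Compute $u_{ij}$ by (2). If at most $nk^{-1/3}$ points are unsettled, **stop** and output the labels $\arg\max_ju_{ij}$.
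>
> **Step 3.** Update the centroids by (2) and set $s\leftarrow\eta s$.

The perturbation and the stopping rule are the only changes to the algorithm of Paul et al. (2020). Some perturbation is needed for a result about every initialization, since (2) never separates coincident centroids.

Our perturbation adds independent noise to the coefficients $v_{ij}$, so it uses no information about the clusters. It satisfies $\mathbb E\|\xi_j\|^2=\nu^2$. With $\tilde v_j=v_j+\nu n^{-1/2}g_j$, we have
$$y_{ij}=1-2(K\tilde v_j)_i+\tilde v_j^\top K\tilde v_j ,$$
so an iteration still costs $O(n^2k)$ operations.

### 2.1 Extension to exact recovery

The collapsed state is stable only while many clusters remain unclaimed. We can keep it stable to the end by supplying mass that no centroid will claim.

The *padded algorithm* replaces $K$ by $K\oplus I$, where the identity block represents $\lceil k^{2/3}\rceil\lceil n/k\rceil$ dummy points. It runs Algorithm 1 with $k+\lceil k^{2/3}\rceil$ centroids, except that it stops when every original point is settled. It outputs the labels of the original points.

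## 3 Theoretical properties

The data are deterministic, and all probabilities refer to the perturbations. Let $S_1,\dots,S_k$ be the true clusters and put $\pi_a=|S_a|/n$. Fix $B\ge1$ and assume the following.

**A1.** $1/(Bk)\le\pi_a\le B/k$ for every $a$.

**A2.** There are $\tau\in(0,1]$ and $\tau_a\in[\tau/B,\tau]$ such that $n\ge k^3/(B\tau^2)$ and, for $i\ne l$,
$$|K_{il}-\tau_a|\le\varepsilon\tau_a\ \text{ if } i,l\in S_a,\qquad |K_{il}|\le B\tau/k\ \text{ if $i,l$ lie in different clusters.}$$

**A3.** $k^{-1/20}\le\nu\le\varepsilon$ and $\eta=1+1/T$, where $nk^A\le T\le\exp(k^{1/100})$.

All results hold when $\varepsilon>0$ is small enough and $A$ and $k$ are large enough, **depending only on $B$**. The same convention applies to the positive constants $c,C$, which may change between lines. Thus the tolerance $\varepsilon$ does not shrink with $k$. The similarity $\tau$ may also be small, in which case the feature-space radius of a cluster is much larger than the distance between cluster means.

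We first record why the exponent has to move. The proof is in the appendix.

**Theorem 1** (Annealing is necessary). *Assume A1–A3, but run $T^2$ iterations with an arbitrary sequence of exponents $s_t\le-1$ and no stopping rule. Each of the following holds with probability at least $1-T^{-2}$.*

1. *Suppose $|s_t|\le k^{0.48}/\tau$ for all $t$, and the centroids start at the data mean. Then no centroid ever puts more than $k^{-0.9}$ of its weight on any one cluster.*
2. *Suppose $|s_t|\ge C(\log n)/\tau$ for all $t$. Then, from a suitable initialization, $\lfloor k/3\rfloor$ disjoint pairs of clusters remain merged in every iteration.*

Since $\log n\le k^{1/100}$, the two ranges overlap. Every constant exponent therefore fails from some initialization.

We now set up the recovery proof. Write
$$\ell=\log k,\qquad \Lambda=\log T,\qquad \lambda_a=\tau_a/\tau,\qquad P_{aj}=\sum_{i\in S_a}v_{ij}.$$
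Thus $P_{aj}$ is the share of its weight that centroid $j$ puts on cluster $a$. Define the rescaled exponent $b$ and the scale $b_*$ at which escapes will occur:
$$b=\frac{|s|\tau}{1+\nu^2},\qquad b_*=\frac{B^{3/2}\ell\sqrt k}{2\nu\sqrt\Lambda}\in[k^{0.49},k^{0.56}].$$
Expanding the square gives $y_{ij}=1+\nu^2-\tau F_{ij}$, where
$$F_{ij}=\frac{2\langle\phi_i,\theta_j\rangle-\|\theta_j\|^2}{\tau}+N_{ij},\qquad N_{ij}=\frac{2\langle\phi_i-\theta_j,\xi_j\rangle+\nu^2-\|\xi_j\|^2}{\tau}.\tag{3}$$
Suppose $\max_iv_{ij}\le k^2/n$. Since $k^2/(n\tau)\le B/k$, A2 gives, for $i\in S_a$,
$$\frac{\langle\phi_i,\theta_j\rangle}\tau=(1\pm\varepsilon)\lambda_aP_{aj}+O(1/k),\qquad \frac{\|\theta_j\|^2}\tau=(1\pm\varepsilon)\sum_{a'}\lambda_{a'}P_{a'j}^2+O(1/k).\tag{4}$$
Here $1\pm\varepsilon$ denotes a number in $[1-\varepsilon,1+\varepsilon]$.

The main part of the noise is described by
$$G_{aj}=|S_a|^{-1/2}\sum_{i\in S_a}g_{ij},\qquad \sigma_a=2b\nu\lambda_a\sqrt{\pi_a}.$$
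The $G_{aj}$ are independent standard normal variables, and
$$\frac b{b_*}\frac\ell{\sqrt\Lambda}\le\sigma_a\le B^2\frac b{b_*}\frac\ell{\sqrt\Lambda}.\tag{5}$$
The next lemma collects Gaussian tail bounds. It is proved in the appendix.

**Lemma 1.** *Fix $\delta\in(0,10^{-3}]$. There are $C_0=C_0(B)$ and $M=M(B,\delta)$ such that, for $A$ large enough in terms of $B$ and $\delta$, the following hold in any iteration with conditional probability at least $1-T^{-4}$.*

1. *$|N_{ij}|\le C_0\ell/b_*$ and $\nu^2/2\le y_{ij}\le5$ for all $i,j$.*
2. *If $b\le2b_*$, then $|bN_{ij}-\sigma_aG_{aj}|\le C_0(\varepsilon+\|\theta_j\|/\sqrt\tau)\ell$ for all $a,j$ and $i\in S_a$.*
3. *If $b\le2b_*$, then $|\sigma_aG_{aj}|\le12B^2\ell$ for all pairs $(a,j)$, and $|\sigma_aG_{aj}|\le\delta\ell$ for all but at most $M$ exceptional pairs.*

Call such an iteration *good*. We fix
$$c_0=\frac1{200(C_0+1)},\qquad c_1=\frac1{1250B^4},\qquad C_1=\frac{7B^3}{c_0},\qquad \delta=\frac{c_0^2c_1}{50}.$$
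We then choose $\varepsilon$, $A$ and the lower bound on $k$, in that order.

The memberships satisfy $u_{ij}=e^{z_{ij}}/\sum_le^{z_{il}}$, where
$$z_{ij}=f(F_{ij}),\qquad f(F)=-|s|\log(1-bF/|s|).$$
The function $f$ is increasing and convex, and $b\le|s|$. Hence
$$f(F)\ge bF,\qquad\text{and}\qquad f(F)\le bF+bF^2\ \text{ when }|F|\le\tfrac12.\tag{6}$$
In a good iteration, $f'(F_{ij})=b(1+\nu^2)/y_{ij}\ge b/5$. Convexity then gives
$$z_{ij}\le f(F')-\tfrac b5(F'-F_{ij})\qquad\text{whenever }F_{ij}\le F'\le\tfrac12 .\tag{7}$$

The first part of the schedule erases the initialization.

**Lemma 2** (Collapse). *Consider a good iteration.*

1. *If $s=-1$, then for any current centroids, the updated weights satisfy $v'_{ij}\le Ck^{0.4}/n$.*
2. *If $s\le-1$, $b\le c_0b_*$, all $v_{ij}\le k^2/n$ and all $P_{aj}\le1/b_*$, then $v'_{ij}\le k^{0.08}/n$.*

*In both cases no point is settled, and all updated shares satisfy $P'_{aj}\le1/b_*$.*

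*Proof.* In the first case, Lemma 1 gives $\nu^2/(10k)\le u_{ij}\le10/(\nu^2k)$. The weights $w_{ij}=u_{ij}^2$ therefore differ by a factor of at most $C\nu^{-8}\le Ck^{0.4}$.

In the second case, (3) and (4) give $|F_{ij}|\le(C_0+1)\ell/b_*$. By (6), $|z_{ij}|\le\ell/100$. Thus $k^{-1.02}\le u_{ij}\le k^{-0.98}$, and the weights differ by a factor of at most $k^{0.08}$.

In either case $u_{ij}<1/2$ and $P'_{aj}\le Ck^{-0.6}\le1/b_*$. ∎

The next definitions describe the states visited afterward. A state is *regular* if all $v_{ij}\le k^2/n$ and the centroids are divided as follows.

- There are $k-m$ *anchors*, assigned to distinct clusters. An anchor $j$ of cluster $a$ has $P_{aj}\ge1-1/k$.
- The other $m$ centroids are *free*, and the other $m$ clusters are *open*. We require $m\ge k^{2/3}/(2B)$.
- For every free $j$ and every $a$, we have $P_{aj}\le1/b_*$, except possibly for one pair $(a,j)$ with $a$ open. That pair is the *nucleus*. It is *large* if $P_{aj}\ge C_1\ell/b_*$.

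For free $j$, put
$$h_{aj}=2b\lambda_aP_{aj}+\sigma_aG_{aj},\qquad H=\log(m/b_*)\in[0.1\ell,\,0.51\ell].$$
The number $H$ is the approximate height of the escape barrier. A pair $(a,j)$ with $a$ open and $j$ free is *marked* if $h_{aj}\ge H-12\delta\ell$. It is *decisive* if $h_{aj}\ge H+12\delta\ell$.

**Lemma 3** (Nucleation). *Consider a good iteration from a regular state, with $c_0b_*\le b\le2b_*$. A large nucleus is decisive. If at most one pair is marked, the following also hold.*

1. *Each anchored cluster is settled and is exactly the set of points labeled by its anchor. If $a$ is open, $i\in S_a$ and $(a,j)$ is not marked, then $u_{ij}\le1/b_*$.*
2. *After the update, all $v'_{ij}\le k^2/n$ and all anchors remain anchors. For free $j$, we have $P'_{aj}\le1/b_*$ unless $(a,j)$ is marked.*
3. *A decisive pair becomes a large nucleus. A large nucleus attains a share of at least $k^{-7\delta}$. A nucleus with share at least $k^{-7\delta}$ attains a share of at least $1-1/k$.*

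*Proof.* For a large nucleus, Lemma 1 gives
$$h_{aj}\ge2c_0C_1\ell/B-12B^2\ell\ge\ell ,$$
so it is decisive. Now assume that at most one pair is marked.

*Estimates of $z_{ij}$.* By (3) and (4), an anchor has $F_{ij}\ge c$ on its own cluster and $F_{ij}\le-c$ elsewhere. By (6) and (7),
$$z_{ij}\ge cb\ \text{ on its own cluster},\qquad z_{ij}\le-cb\ \text{ elsewhere}.\tag{8}$$

Call a free centroid *ordinary* if it does not carry a large nucleus. For an ordinary centroid, $\|\theta_j\|^2/\tau\le C/b_*$ and $F_{ij}=O(\ell/b_*)$. Equations (4) and (6), together with Lemma 1, give
$$|z_{ij}-h_{aj}|\le C\varepsilon\ell+C\le\delta\ell\qquad(i\in S_a).\tag{9}$$

Next suppose that $(a,j)$ is a large nucleus with share $P$. For $i\in S_a$,
$$F_{ij}\ge(1-3\varepsilon)\lambda_aP-(C_0+1)\ell/b_*\ge\lambda_aP/2,\qquad\text{so}\qquad z_{ij}\ge3\ell.\tag{10}$$
For $i\in S_{a'}$ with $a'\ne a$, put $x=\|\theta_j\|/\sqrt\tau$ and apply (7) with $F'=F_{ij}+x^2=O(\ell/b_*)$. This gives
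$$z_{ij}\le h_{a'j}+\tfrac12\delta\ell+C_0\ell x-\tfrac15bx^2\le h_{a'j}+\delta\ell-cbP^2.\tag{11}$$
The last inequality uses $C_0\ell x-bx^2/10\le C\ell^2/b$ and $x^2\ge cP^2-C/k$.

On an anchored cluster, every centroid other than its anchor has $z_{ij}\le C\ell$. Its membership there is therefore at most $e^{-cb}$.

*Normalizers on open clusters.* Fix an open cluster $a$ and a point $i\in S_a$. Let $Z_i$ be the sum of $e^{z_{ij}}$ over all centroids $j$ for which $(a,j)$ is not marked. We claim that
$$mk^{-3\delta}\le Z_i\le mk^{3\delta}.\tag{12}$$
For the lower bound, (9) shows that at least $m-M-2$ terms are at least $k^{-2\delta}$. For the upper bound, a free pair that is neither exceptional nor the nucleus has $h_{aj}\le4+\delta\ell$. It contributes at most $e^4k^{2\delta}$ by (9) or (11). The other unmarked free pairs contribute at most $(M+1)e^H\le m$ in total, and the anchors at most $ke^{-cb}$. This proves (12).

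It follows that an unmarked pair with $a$ open and $j$ free satisfies
$$u_{ij}\le \frac{k^{4\delta}e^{h_{aj}}}m\le\frac{k^{-8\delta}}{b_*}\qquad(i\in S_a).\tag{13}$$
Anchors have membership at most $e^{-cb}<1/k$ on open clusters, so they label no point there. This proves statement 1.

*Total weights.* We always have $u_{ij}^2\le w_{ij}\le u_{ij}$. Since $|s|\ge c_0k^{0.49}$, we also have $w_{ij}\ge u_{ij}/2$ whenever $u_{ij}\ge k^{-2}$.

Let $j$ be ordinary. There are at least $m/2$ open clusters $a$ that belong to no marked pair and for which $(a,j)$ is not exceptional. On those clusters, (9) and (12) give $u_{ij}\ge k^{-5\delta}/m$. Thus
$$\frac1n\sum_iw_{ij}\ge k^{-1-6\delta}.\tag{14}$$
An anchor has membership at least $1/2$ on its whole cluster. By (10) and (12), so does a centroid carrying a large nucleus. Hence (14) holds for every $j$, and $v'_{ij}\le k^2/n$.

For an unmarked pair with $a$ open and $j$ free, (13) and (14) yield
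$$P'_{aj}\le Bk^{-2\delta}/b_*\le1/b_*.$$
The share that a free centroid puts on anchored clusters is exponentially small in $b$. So is the share that an anchor puts outside its own cluster. This proves statement 2.

*Growth of the marked pair.* Let $(a,j)$ be marked. Sum the first bound of (13) over the other open clusters, treating the exceptional pairs and the nucleus as in (12). Adding the anchored clusters gives
$$\frac1n\sum_{i\notin S_a}w_{ij}\le k^{-1+6\delta}.\tag{15}$$
If $(a,j)$ is a large nucleus with share $P$, then (11) improves the right side by a factor $e^{-cbP^2}$.

Suppose the pair is decisive and $j$ is ordinary. By (9) and (12), $u_{ij}\ge k^{8\delta}/(2b_*)$ throughout $S_a$. Hence $n^{-1}\sum_{i\in S_a}w_{ij}\ge k^{-1+7\delta}/b_*$. Comparing with (15), we obtain
$$P'_{aj}\ge k^\delta/(2b_*)\ge C_1\ell/b_* .$$

Suppose instead that the pair is a large nucleus. Then $n^{-1}\sum_{i\in S_a}w_{ij}\ge1/(4Bk)$, and (15) gives $P'_{aj}\ge k^{-7\delta}$, which is again large. If already $P\ge k^{-7\delta}$, then $bP^2\ge k^{0.4}$. The improved form of (15) now gives $P'_{aj}\ge1-1/k$. ∎

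In the last case of statement 3, we declare $j$ to be the anchor of $a$ and decrease $m$ by one.

It remains to show that two pairs are never marked together. A union bound over the whole schedule would be too weak, because the schedule is long. We instead compare marked pairs with decisive pairs, whose total number is limited by the number of clusters.

**Theorem 2** (Recovery from any initialization). *Under A1–A3, for every initialization, the following holds with probability at least $1-1/k$. Algorithm 1 stops within $2T\log n$ iterations, and at least $k-2Bk^{2/3}$ of the true clusters $S_a$ are clusters of its output.*

*Proof.* There are at most $2T\log n\le T^2$ iterations with $b\le2b_*$. By Lemma 1, they are all good except with probability $T^{-2}$.

Let $t_0$ be the first iteration with $b\ge c_0b_*$. Condition on any history in which the earlier iterations were good. By Lemma 2, the algorithm has not stopped, and the state at $t_0$ is regular with $m=k$.

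Let $\zeta\ge t_0$ be the first iteration at which one of the following occurs:

- the algorithm stops;
- the iteration is not good;
- two pairs are marked;
- the iteration is the last one with $b\le2b_*$.

We check by induction that the state at the start of every iteration $t\in[t_0,\zeta]$ is regular. Lemma 3 preserves all the requirements except possibly the lower bound on $m$. For $t<\zeta$, more than $nk^{-1/3}$ points are unsettled, and they all lie in open clusters. Hence $m>k^{2/3}/B$. Since $m$ falls by at most one, the bound is preserved too.

*There are few decisive pairs.* Let $D_t$ be the number of decisive pairs at iteration $t$. By Lemma 3, a decisive pair produces a new anchor within three iterations, unless $\zeta$ intervenes. Anchors are never lost, $D_t\le1$ for $t<\zeta$, and $D_\zeta\le k^2$. Therefore
$$\sum_{t=t_0}^\zeta D_t\le3(k+1)+k^2\le2k^2.$$
Write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation given the history before iteration $t$. The event $\{t\le\zeta\}$ is determined by that history, so
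$$\mathbb E\sum_{t=t_0}^\zeta\mathbb E_tD_t\le2k^2.\tag{16}$$

*New marks are rare.* Under $\mathbb P_t$, the $h_{aj}$ are independent Gaussian variables with nonnegative means. A pair other than the nucleus has mean at most $4$. To be marked, it must exceed its mean by at least $0.08\ell$. By (5),
$$\mathbb P_t\{(a,j)\text{ marked}\}\le\exp\Big(-\frac{0.08^2\Lambda}{8B^4}\Big)=T^{-c_1}.\tag{17}$$

*Marks are not much more frequent than decisive pairs.* Let $Q$ be the upper tail of the standard normal distribution. Put $X=\ell/\sigma_a$, so that $1\le X\le\sqrt\Lambda/c_0$. For any pair, including the nucleus, the probabilities of being marked and of being decisive are $Q(x)$ and $Q(x+24\delta X)$, for some $x\le X$.

The function $Q$ is log-concave. For $x\ge1$, it lies between $\varphi(x)/(2x)$ and $\varphi(x)/x$, where $\varphi$ is the normal density. Consequently,
$$\frac{Q(x+24\delta X)}{Q(x)}\ge\frac{Q(X+24\delta X)}{Q(X)}\ge\frac14e^{-25\delta X^2}\ge\frac14T^{-c_1/2}.\tag{18}$$

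*Two marks do not coincide.* Among any two marked pairs, at least one is not the nucleus. Independence, (17) and (18) give
$$\mathbb P_t\{\text{two pairs marked}\}\le k^2T^{-c_1}\sum_{a,j}\mathbb P_t\{(a,j)\text{ marked}\}\le4k^2T^{-c_1/2}\,\mathbb E_tD_t .$$
By (16), the probability of two marks at time $\zeta$ is at most $8k^4T^{-c_1/2}$.

*The schedule does not run out.* At least $T/2$ iterations have $b_*\le b\le2b_*$. In each of them $\sigma_a\ge\ell/\sqrt\Lambda$, while the decisive threshold is below $\ell$. Thus $\mathbb E_tD_t\ge Q(\sqrt\Lambda)\ge T^{-2/3}$ as long as $t\le\zeta$. By (16), the probability that $\zeta$ is the last of these iterations is at most $4k^2T^{-1/3}$.

For large $A$,
$$T^{-2}+8k^4T^{-c_1/2}+4k^2T^{-1/3}\le1/k.$$
Outside an event of this probability, the algorithm stops in a good iteration, from a regular state, with at most one marked pair. By Lemma 3, all $k-m$ anchored clusters are output exactly, and at least $m-1$ open clusters are entirely unsettled. The stopping rule gives $(m-1)/(Bk)\le k^{-1/3}$. Hence $m\le2Bk^{2/3}$. ∎

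**Theorem 3** (Exact recovery). *Under A1–A3, for every initialization, the padded algorithm stops within $3T\log n$ iterations and outputs exactly the partition $S_1,\dots,S_k$, with probability at least $1-1/k$.*

*Proof.* Divide the dummy points into $\lceil k^{2/3}\rceil$ equal dummy clusters and assign them $\tau_a=0$. The padded data satisfy A1–A3 with $2B$ in place of $B$ and $A-1$ in place of $A$, except for the lower bound on $\tau_a$ in dummy clusters. Choose the constants for $2B$.

The preceding proofs use that lower bound only for anchored clusters and for pairs that can be marked. A dummy cluster has $\lambda_a=\sigma_a=0$, so $h_{aj}=0$. It is never marked and stays open. Lemmas 1–3 therefore apply, and the lower bound on $m$ now holds automatically.

Repeat the proof of Theorem 2 with the new stopping rule. Before $\zeta$, some original cluster is open, so the lower bound on $\mathbb E_tD_t$ holds at every relevant iteration except possibly $\zeta$ itself. The same probability estimates follow, after increasing $A$ if necessary.

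At the stopping time, every original point is settled. By Lemma 3, at most one original cluster is open. If there is one, it belongs to the marked pair, and all its points are labeled by that pair's free centroid. Every other original cluster is labeled by its own anchor. ∎

**Remark.** Theorems 2 and 3 also hold for kernel deterministic annealing, in which $u_{ij}\propto e^{-\beta y_{ij}}$, $w_{ij}=u_{ij}$ and $\beta=\eta^t$. Take $b=\beta\tau$ and $f(F)=bF$. Then (6) and (7) are immediate, and the weights in the first iteration differ by a bounded factor. The rest of the proof is unchanged.

## 4 Results and performance

**The kernel $k$-means loss.** For a partition $\mathcal P$ into at most $k$ parts, let $L(\mathcal P)$ be the average squared feature distance from a point to the mean of its part. Let $\operatorname{err}(\mathcal P)$ be the fraction of misclassified points under the best matching with $\mathcal S=\{S_1,\dots,S_k\}$.

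**Proposition 1.** *Under A1 and A2, every such partition satisfies*
$$L(\mathcal P)-L(\mathcal S)\ge c\tau\operatorname{err}(\mathcal P)-C\tau/k .$$
*On the event of Theorem 2, the output is within $C\tau k^{-1/3}$ of the global minimum of $L$. Every partition with loss no greater than that of the output has error at most $Ck^{-1/3}$.*

The proof is in the appendix. In particular, the output can be refined by Lloyd's algorithm without losing the error bound. By comparison, the traps in Theorem 1 have excess loss at least $c\tau$.

**Clusters in arbitrary position.** Suppose A1 holds and each $S_a$ lies in a ball of radius $R$, in any dimension. Use the kernel $\exp(-\|x-x'\|^2/2h^2)$ with $h^2=2R^2/\varepsilon$. Entries within a cluster are then at least $1-\varepsilon$. Entries between clusters are at most $1/k$ once the centers of the balls are separated by
$$\Delta\ge CR\sqrt{\log k}.$$
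This gives the entrywise conditions in A2 with $\tau_a=\tau=1$.

The lower bound on $n$ can be dropped in this case. Replicating every observation $k^3$ times preserves both those conditions and the law of Algorithm 1, and only replaces $A$ by $A+3$ in A3. Theorem 2 thus applies to every arrangement of the balls, with no restriction on the ratio of the largest separation to the smallest.

**High-dimensional Gaussian mixtures.** Suppose A1 holds and $x_i\sim N(\mu_a,I_p)$ independently for $i\in S_a$. Assume $k^6\le n\le\exp(k^{1/200})$ and $p\ge C\log^3n$. With probability at least $1-1/n$, Gaussian and chi-squared tail bounds give
$$\|x_i-x_l\|^2=2p+\|\mu_a-\mu_{a'}\|^2+O\big(\sqrt{p\log n}+\|\mu_a-\mu_{a'}\|\sqrt{\log n}\big)$$
for all distinct $i\in S_a$ and $l\in S_{a'}$. Take $h^2=4p/\log n$. Then A2 holds with $\tau_a=\tau=n^{-1/4}$, provided that
$$\min_{a\ne a'}\|\mu_a-\mu_{a'}\|^2\ge Cp\,\frac{\log k}{\log n}.$$
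When $n$ is a large power of $k$, the means may therefore be closer together than the radius $\sqrt p$ of a cluster. Theorems 2 and 3 apply to every such configuration of means.

## 5 Discussion

Power-mean annealing is usually explained by saying that the intermediate losses have fewer local minima. In the setting studied here, the explanation lies in the order in which the exponents are visited. Warm exponents destroy bad allocations but locate no clusters. Cold exponents locate clusters but preserve bad allocations. Slow cooling uses both effects, and the kernel makes this possible by turning separated clusters into nearly orthogonal ones.

The results have several limits. They concern large $k$, and the constants are not practical. A matrix satisfying A2 can also be clustered by thresholding its entries, so our contribution is a guarantee for the annealing dynamics rather than a new statistical threshold. Extended clusters whose internal similarities vary widely are not covered. We also prove only that a polynomially slow schedule suffices. The fastest successful rate remains open, as does recovery of the last $O(k^{2/3})$ clusters without spare centroids.

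# Appendix

## A Proofs from Section 3

### A.1 Lemma 1

By A1 and A2, the absolute row sums and the squared entries of $K$ give
$$\|K\|_{\rm op}\le C\tau n/k,\qquad \|K\|_F\le C\tau n/\sqrt k .$$
Condition on the past. For $i\in S_a$, the variable $\langle\phi_i,\xi_j\rangle-\nu\tau_a\sqrt{\pi_a}G_{aj}$ is centered Gaussian. Its variance is at most
$$\nu^2\big(\varepsilon^2\tau^2B/k+1/n+B^2\tau^2/k^2\big)\le2B\nu^2\varepsilon^2\tau^2/k.$$
The variable $\langle\theta_j,\xi_j\rangle$ is also centered Gaussian, with variance
$$\nu^2\|Kv_j\|^2/n\le C\nu^2\tau\|\theta_j\|^2/k .$$
Finally, $\|\xi_j\|^2=\nu^2g_j^\top Kg_j/n$ and $\operatorname{tr}K=n$. The inequality of Laurent and Massart (2000, Lemma 1) gives
$$\mathbb P\{|g_j^\top Kg_j-n|>2\|K\|_F\sqrt x+2\|K\|_{\rm op}x\}\le2e^{-x}.$$

Take $x=10\Lambda$ and use $nk\le T$. A union bound shows that, except with probability $T^{-5}$, all of the following hold:
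$$|G_{aj}|\le6\sqrt\Lambda,\qquad |\langle\phi_i,\xi_j\rangle-\nu\tau_a\sqrt{\pi_a}G_{aj}|\le C\varepsilon\nu\tau\sqrt{\Lambda/k},$$
$$|\langle\theta_j,\xi_j\rangle|\le C\nu\|\theta_j\|\sqrt{\tau\Lambda/k},\qquad \big|\|\xi_j\|^2-\nu^2\big|\le C\nu^2\tau\sqrt{\Lambda/k}.$$
The constants here do not depend on $\delta$ or $\varepsilon$.

Since $\theta_j$ is a convex combination of features, $|\langle\theta_j,\xi_j\rangle|\le\max_i|\langle\phi_i,\xi_j\rangle|$. Also $\nu\sqrt{\Lambda/k}=B^{3/2}\ell/(2b_*)$ and $\nu\le\varepsilon$. Both bounds on $N_{ij}$ now follow from (3). The bounds on $y_{ij}$ follow from
$$y_{ij}=\|\phi_i-\theta_j\|^2+\nu^2-\tau N_{ij}$$
and $\sqrt{\Lambda/k}=o(\nu)$.

By (5), $|\sigma_aG_{aj}|\le12B^2\ell$ when $b\le2b_*$. A pair is exceptional only if $|G_{aj}|>\delta\sqrt\Lambda/(2B^2)$. These events are independent, and each has probability at most $2T^{-\gamma}$, where $\gamma=\delta^2/(8B^4)$. Choose $A$ so that $2k^2T^{-\gamma}\le T^{-\gamma/2}$, and put $M=\lceil10/\gamma\rceil$. More than $M$ pairs are then exceptional with probability at most $T^{-5}$. ∎

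### A.2 Theorem 1

We work on the event that all $T^2$ iterations are good.

For statement 1, we have $b\le k^{0.48}\le c_0b_*$. Lemma 2 applies inductively and gives $P_{aj}\le Bk^{-0.92}\le k^{-0.9}$.

For statement 2, sort the clusters into a bounded number of bins, so that both $\pi_a$ and $\tau_a$ agree within a factor $1.01$ in each bin. Choose $\lfloor k/3\rfloor$ disjoint pairs within bins and give each pair one centroid. Give two centroids to each of another $\lfloor k/3\rfloor$ clusters, and one to each remaining cluster. This uses $k$ centroids. Call the pair or cluster assigned to a centroid its *territory*, and start the centroid at the mean of its territory.

We show that three properties persist.

- Every centroid puts weight at least $1-1/n$ on its territory.
- Every territory has a centroid with $\max_iv_{ij}\le k^2/n$.
- A centroid assigned to a pair puts a share in $[0.49,0.51]$ on each of its two clusters.

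By (3) and (4), the centroid in the second property has $F_{ij}\ge c$ throughout its territory. Every centroid from another territory has $F_{ij}\le o(1)$ there. By (6), memberships outside a centroid's territory are at most $e^{-cb}$.

For a centroid that is alone in its territory, memberships inside are therefore at least $1-ke^{-cb}$. Since $b\ge C\log n$ with $C$ large, the required properties persist for that centroid.

Now let $j$ and $l$ share a cluster $S_a$. We have
$$\sum_iv_{ij}\big(\|\phi_i-\theta_l\|^2-\|\phi_i-\theta_j\|^2\big)=\|\theta_j-\theta_l\|^2\ge0 .$$
Points outside $S_a$ contribute at most $4/n$. Hence some $i\in S_a$ satisfies $\|\phi_i-\theta_j\|^2\le\|\phi_i-\theta_l\|^2+8/n$. For this point, Lemma 1 gives
$$\frac{y_{ij}}{y_{il}}\le1+\frac{C\tau\sqrt{\Lambda/k}}\nu=1+o(\tau).$$
Since $u_{ij}+u_{il}\ge1/2$, it follows that $w_{ij}\ge e^{-o(b)}/16$. The updated weight of $j$ outside $S_a$ is thus at most $16ne^{-cb+o(b)}\le1/n$. The same argument applies to $l$.

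Moreover, one of the two centroids has membership at least $1/4$ on at least half of $S_a$. Its updated weights are at most $32/|S_a|\le k^2/n$. This completes the induction. Both clusters of every chosen pair are always labeled by the same centroid. ∎

## B Proof of Proposition 1

For a partition with nonempty parts $R_j$,
$$1-L(\mathcal P)=\frac1n\sum_j\frac1{|R_j|}\sum_{i,l\in R_j}K_{il}.\tag{19}$$
Replace the entries between clusters by zero, and replace the diagonal entries in $S_a$ by $\tau_a$. This changes (19) by at most $B\tau/k+k/n\le C\tau/k$.

Put $n_{aj}=|S_a\cap R_j|$, $x_{aj}=n_{aj}/|S_a|$ and $r_{aj}=n_{aj}/|R_j|$. Let $\kappa_a$ and $\kappa_{aj}$ be the averages of the modified entries over $S_a^2$ and $(S_a\cap R_j)^2$. Omitting empty intersections, the modified value of (19) is
$$\sum_{a,j}\pi_ax_{aj}r_{aj}\kappa_{aj}.$$
By A2,
$$\kappa_a\ge\frac\tau{2B},\qquad |\kappa_{aj}-\kappa_a|\le2\varepsilon\tau(1-x_{aj}^2)\le4\varepsilon\tau(1-x_{aj}).$$
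Define the impurity $I=1-n^{-1}\sum_j\max_an_{aj}$. Then
$$\sum_a\pi_a\Big(1-\sum_jx_{aj}r_{aj}\Big)\ge I,\qquad \sum_{a,j}\pi_ax_{aj}(1-x_{aj})\le2\operatorname{err}(\mathcal P).$$
Combining these estimates gives
$$L(\mathcal P)-L(\mathcal S)\ge\frac{\tau I}{2B}-8\varepsilon\tau\operatorname{err}(\mathcal P)-\frac{C\tau}k .\tag{20}$$

Assign each part to a cluster that contributes the most points to it. Suppose $k_0$ clusters receive no part. All their points are counted in $I$, so $k_0\le BkI$. At most $k_0$ clusters receive more than one part. Matching every cluster that receives exactly one part to that part shows
$$\operatorname{err}(\mathcal P)\le I+k_0B/k\le(1+B^2)I.$$
For small $\varepsilon$, (20) now proves the first claim.

Every part contributes a nonnegative amount to (19), and a true cluster contributes at most $C\tau/k$. The output in Theorem 2 contains all but $2Bk^{2/3}$ true clusters. Its loss is therefore at most $L(\mathcal S)+C\tau k^{-1/3}$. The remaining claims follow from the first. ∎
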